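# A Short Proof of the Lock-in Bound for Linear Two-Timescale Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-timescale Stochastic Approximation (SA) underlies the gradient temporal difference methods of Reinforcement Learning (RL). Dalal, Szörényi, Thoppe and Mannor bounded the probability that the iterates of a linear two-timescale SA lock in near their equilibrium. We prove their theorem by applying one elementary lemma twice, up to a first exit time. The argument stays in discrete time, and its only probabilistic tool is the scalar Azuma–Hoeffding inequality. It keeps the original assumptions and waiting times and improves the dependence on the dimension. We also correct two slips in the constants of the printed statement, and show by example that both corrections are necessary.

## 1. Introduction

Stochastic Approximation (SA) solves an equation from noisy evaluations of it. In its two-timescale form, two coupled iterates move with stepsizes whose ratio tends to zero. The Reinforcement Learning (RL) algorithms GTD(0), GTD2 and TDC are linear examples.

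Dalal, Szörényi, Thoppe and Mannor (2018), henceforth DSTM, gave the first concentration bound for such schemes. It allows noise that grows with the iterates, and stepsizes that are neither monotone nor square summable. Its proof follows the Ordinary Differential Equation (ODE) method and takes twelve lemmas. Both iterates are interpolated, their two clocks are related by a time change, six error integrals are estimated, and the failure event is decomposed over two phases. Our purpose is to obtain the same bound without this machinery.

### 1.1 Related Work

Lock-in bounds for one timescale appear in Borkar (2008) and Thoppe and Borkar (2019). Borkar and Pattathil (2018) treat nonlinear two-timescale SA through interpolation and Alekseev's formula. Singh, Borkar and Moulines (2026) allow Markov noise, with projected slow iterates and bounded fast ones.

Two discrete-time analyses are closest to ours. Dalal, Szörényi and Thoppe (2020) unroll the linear recursions and use two inductions to get sharp rates for polynomial stepsizes. Chandak (2026) gives an elementary proof for single-timescale contractive SA with stepsizes of order $1/n$. He subtracts an averaged noise sequence and truncates the noise at the first failure. Neither work states the general-stepsize bound of DSTM, and we know of no proof of that bound other than the original.

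Several of our ingredients are borrowed. From DSTM we take the variable $z_n$, the bounds (8), the truncation of the noise, and the comparison of decay rates in (13). Using matrix exponentials as weights in discrete time goes back at least to the asymptotic analysis of Mokkadem and Pelletier (2006). Everything we need from these works is proved below.

### 1.2 Our Contributions

- We give a complete proof of the lock-in bound in Section 4. One Taylor remainder replaces the interpolation, the time change and the error integrals. One lemma serves both timescales. One exit time replaces the decomposition of the failure event.
- The proof lowers the prefactor from $2d^2$ to $2d$, and the factor $d^3$ in the exponents to at most $4d$.
- We identify two necessary corrections to the printed constants (Remark 2 and Appendix A).
- We also derive the consequence for sparsely projected iterates (Theorem 3).

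## 2. Preliminaries

Norms are Euclidean, or the induced operator norms. The iterates $\theta_n,w_n\in\mathbb R^d$ obey

$$
\begin{aligned}
\theta_{n+1}&=\theta_n+\alpha_n\big[v_1-\Gamma_1\theta_n-W_1w_n+M^{(1)}_{n+1}\big],\\
w_{n+1}&=w_n+\beta_n\big[v_2-\Gamma_2\theta_n-W_2w_n+M^{(2)}_{n+1}\big].
\end{aligned}\tag{1}
$$

The assumptions are those of DSTM.

**A1.** The matrices $W_2$ and $X_1:=\Gamma_1-W_1W_2^{-1}\Gamma_2$ are positive definite. Symmetry is not required.

**A2.** The deterministic sequences $\alpha_n$, $\beta_n$ and $\eta_n:=\alpha_n/\beta_n$ lie in $(0,1]$ and tend to zero, and $\sum\alpha_n=\sum\beta_n=\infty$.

**A3.** For $i=1,2$, the $M^{(i)}_n$ are martingale differences for a filtration to which the iterates are adapted. For constants $m_i>0$, they satisfy $\|M^{(i)}_{n+1}\|\le m_i(1+\|\theta_n\|+\|w_n\|)$.

Put
$$\lambda(\theta):=W_2^{-1}(v_2-\Gamma_2\theta),\qquad \theta^*:=X_1^{-1}(v_1-W_1W_2^{-1}v_2).$$
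In the variables $x_n:=\theta_n-\theta^*$ and $z_n:=w_n-\lambda(\theta_n)$, the recursion (1) reads

$$x_{n+1}=x_n+\alpha_n\big[-X_1x_n-W_1z_n+M^{(1)}_{n+1}\big],\tag{2}$$

$$z_{n+1}=z_n+\beta_n\Big[-W_2z_n+W_2^{-1}\Gamma_2\frac{\theta_{n+1}-\theta_n}{\beta_n}+M^{(2)}_{n+1}\Big].\tag{3}$$

Fix any $K_1,K_2\ge1$ and $q_1,q_2>0$ such that, for all $t\ge0$,
$$\|e^{-tX_1}\|\le K_1e^{-q_1t},\qquad \|e^{-tW_2}\|\le K_2e^{-q_2t}.$$
Such constants exist by A1. Since $\|e^{-tA}\|\ge e^{-t\|A\|}$ for every matrix $A$, we have $q_1\le\|X_1\|$ and $q_2\le\|W_2\|$. Also fix $q\in(0,q_{\min})$, where $q_{\min}:=\min\{q_1,q_2\}$.

## 3. Main Results

Given radii $R_1^{\rm in}>0$ and $R_2^{\rm out}>R_2^{\rm in}>0$, Table 1 lists the constants of DSTM. Only the abbreviations $g$ and $B$ are new.

$$
\begin{array}{l|l}
\hline
g=\|W_2^{-1}\|\|\Gamma_2\| & L_i^{\rm md}=K_im_iB\\
L_a^\theta=K_1K_2\|W_1\|R_2^{\rm in}/((q_{\min}-q)e) & L_1^{\rm de}=K_1\|X_1\|J^\theta/q_1\\
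L_c^\theta=K_1\|W_1\|/q_1 & L_2^{\rm de}=K_2\|W_2\|J^z/q_2\\
R_1^{\rm out}=R_1^{\rm in}+4L_a^\theta & L_2^{\rm sd}=K_2gJ^\theta/q_2\\
R^*=\|X_1^{-1}\|\|v_1-W_1W_2^{-1}v_2\| & L_b^\theta=L_1^{\rm de}+L_1^{\rm md}+\|X_1\|R_1^{\rm in}+L_c^\theta\|W_2\|R_2^{\rm in}\\
R_2^w=R_2^{\rm out}+\|W_2^{-1}\|\|v_2\|+g(R^*+R_1^{\rm out}) & L^z=L_2^{\rm de}+L_2^{\rm md}+\|W_2\|R_2^{\rm in}+L_2^{\rm sd}\\
B=1+R^*+R_1^{\rm out}+R_2^w & c_1=(16K_1^2d^3[L_1^{\rm md}]^2)^{-1}\\
J^\theta=\|v_1\|+\|\Gamma_1\|(R^*+R_1^{\rm out})+\|W_1\|R_2^w+m_1B & c_2=(9K_2^2d^3[L_2^{\rm md}]^2)^{-1}\\
J^z=\|W_2\|R_2^{\rm out}+gJ^\theta+m_2B & c_3=(64K_2^2[L_c^\theta]^2d^3[L_2^{\rm md}]^2)^{-1}\\
\hline
\end{array}
$$

*Table 1: Constants. None depends on the stepsizes or on the target accuracies.*

### 3.1 A General Concentration Bound

Define
$$a_n:=\sum_{k=0}^{n-1}\alpha_k^2e^{-2q_1\sum_{i=k+1}^{n-1}\alpha_i},\qquad b_n:=\sum_{k=0}^{n-1}\beta_k^2e^{-2q_2\sum_{i=k+1}^{n-1}\beta_i}.$$
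For a starting index $n_0$, put
$$t_n:=\sum_{k=n_0}^{n-1}\alpha_k,\qquad s_n:=\sum_{k=n_0}^{n-1}\beta_k,\qquad \bar\beta:=\sup_{k\ge n_0}\beta_k,\qquad\bar\eta:=\sup_{k\ge n_0}\eta_k.$$
Given accuracies $\epsilon_1,\epsilon_2$, let $N_0$ be the least $n_0$ for which

$$L^z\max\{\bar\beta,\bar\eta\}\le r:=\frac{\min\{\epsilon_1/8,\ \epsilon_2/3\}}{\max\{L_c^\theta,1\}}\qquad\text{and}\qquad L_b^\theta\bar\beta\le\frac{\epsilon_1}4.\tag{4}$$

Given $n_0$, let $N_1$ be the least $n\ge n_0$ for which

$$(K_1R_1^{\rm in}+L_a^\theta)e^{-qt_n}\le\frac{\epsilon_1}4\qquad\text{and}\qquad K_2R_2^{\rm in}e^{-q_2s_n}\le\frac{\epsilon_2}3.\tag{5}$$

These are exactly the waiting times of DSTM.

**Theorem 1 (Lock-in Bound).** *Assume A1–A3. Let*
$$0<\epsilon_1<\min\{R_1^{\rm in},4L_a^\theta\},\qquad 0<\epsilon_2<\min\{R_2^{\rm in},R_2^{\rm out}-R_2^{\rm in}\},$$
*and let $n_0\ge N_0$ and $n_1\ge N_1$. Start (1) at time $n_0$ from any point with $\|\theta_{n_0}-\theta^*\|\le R_1^{\rm in}$ and $\|z_{n_0}\|\le R_2^{\rm in}$. Then*

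$$
\begin{aligned}
&\Pr\{\|\theta_n-\theta^*\|\le\epsilon_1,\ \|z_n\|\le\epsilon_2\ \ \forall n\ge n_1\}\\
&\qquad\ge1-2d\sum_{n>n_0}\Big[e^{-c_1\epsilon_1^2/a_n}+e^{-c_2\epsilon_2^2/b_n}+e^{-c_3\epsilon_1^2/b_n}\Big],
\end{aligned}\tag{6}
$$

*where $c_2$ is to be halved if both $d=1$ and $\epsilon_1>\epsilon_2$.*

*Proof.* See Section 4. ∎

**Remark 2.** This is the Main Technical Result of DSTM, with $2d$ in place of $2d^2$ and with two corrections.

1. Their statement pairs $c_2$ with $\epsilon_1$ and $c_3$ with $\epsilon_2$, whereas their proof produces the pairing in (6). The printed pairing is false in every dimension.
2. Their use of the Azuma–Hoeffding inequality omits the factor $2$ in the denominator of the exponent. We nevertheless recover their $c_1$ and $c_3$ in all cases, and their $c_2$ unless $d=1$ and $\epsilon_1>\epsilon_2$. In that case the bound with their $c_2$ can fail.

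Appendix A proves both negative claims. For $\epsilon_1=\epsilon_2$, the case DSTM use in their applications, neither correction changes anything.

### 3.2 Convergence Rate of Sparsely Projected Iterates

Let $(\theta_n',w_n')$ follow (1) and A3 with one modification. Whenever $n$ is a power of $2$, the two iterates are projected onto the centred balls of radii $R_1^{\rm in}/2$ and $R_2^{\rm in}/2$, respectively. Write $z_n':=w_n'-\lambda(\theta_n')$.

Take $\alpha_n=(n+1)^{-\alpha}$ and $\beta_n=(n+1)^{-\beta}$ with $1>\alpha>\beta>0$. For
$$0<\epsilon<\epsilon_0:=\min\{R_1^{\rm in}/4,\ R_2^{\rm in}/4,\ 4L_a^\theta,\ R_2^{\rm out}-R_2^{\rm in}\},$$
let $N_0'(\epsilon)$ be the largest of
$$\Big[\tfrac{8L^z\max\{L_c^\theta,1\}}{\epsilon}\Big]^{\frac1{\min\{\beta,\alpha-\beta\}}},\quad\Big[\tfrac{4L_b^\theta}{\epsilon}\Big]^{\frac1\beta},\quad\Big[\tfrac2q\ln\tfrac{4(K_1R_1^{\rm in}+L_a^\theta)}{\epsilon}\Big]^{\frac1{1-\alpha}},\quad\Big[\tfrac2{q_2}\ln\tfrac{3K_2R_2^{\rm in}}{\epsilon}\Big]^{\frac1{1-\beta}}.$$

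Fix $\kappa\in(0,1)$. For $c,\hat q>0$ and $p\in(0,1)$, define
$$\varphi(j):=j^pe^{-\hat q\sum_{l=2}^jl^{-p}},\qquad K_g:=\max_{j\ge1}\varphi(j),\qquad D:=\frac{c\hat q\epsilon^2}{K_ge^{\hat q}},$$
$$S_m(c,p,\hat q):=\frac{1}{D(1-\kappa)p}\Big[\frac{1-p}{eD\kappa p}\Big]^{\frac{1-p}p}e^{-D(1-\kappa)(m^p-1)}.$$

**Theorem 3 (Sparsely Projected Iterates).** *Assume A1. Suppose that $\|\theta^*\|\le R_1^{\rm in}/4$, and that $\|\lambda(\theta)\|\le R_2^{\rm in}/4$ whenever $\|\theta\|\le R_1^{\rm in}/2$.*

1. *If $0<\epsilon<\epsilon_0$ and $m\ge N_0'(\epsilon)$ is a power of $2$, then*
$$\Pr\{\|\theta_n'-\theta^*\|\le\epsilon,\ \|z_n'\|\le\epsilon\ \ \forall n\ge2m\}\ge1-2d\,S_m(c_1,\alpha,q_1)-4d\,S_m(\min\{c_2,c_3\},\beta,q_2).$$
2. *There is a constant $C$ with the following property. If $n>3$, $\delta\in(0,1)$ and*
$$\epsilon:=C\max\big\{n^{-\beta/2}\sqrt{\ln(n/\delta)},\ n^{-(\alpha-\beta)}\big\}<\epsilon_0,$$
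*then $\max\{\|\theta_n'-\theta^*\|,\|z_n'\|\}\le\epsilon$ with probability at least $1-\delta$.*

*Proof.* See Appendix B. ∎

**Remark 4.** In the first statement, the waiting time and the failure bound are no larger than those of DSTM. They give the second statement without the condition $\epsilon<\epsilon_0$. For fixed $\delta$, that condition excludes only finitely many $n>3$, at which the iterates are deterministically bounded. It can therefore be dropped if $C$ may depend on $\delta$. Otherwise it cannot be dropped (Appendix A).

## 4. Proof of Theorem 1

We bound $z_n$, and then $x_n$, up to and including the first time $T$ at which either leaves its outer ball. The resulting bounds lie inside those balls, so $T=\infty$. After time $N_1$, the same bounds are at most $\epsilon_2$ and $\epsilon_1$.

Throughout, $\nu:=\min\{d,2\}$, and $\sum_k$ means $\sum_{k=n_0}^{n-1}$.

### 4.1 Analysis Preliminaries

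Table 1 gives $J^\theta\ge(\|\Gamma_1\|+\|W_1\|g)R_1^{\rm out}\ge\|X_1\|R_1^{\rm out}$ and $L_1^{\rm de}\ge J^\theta$. Therefore
$$L_b^\theta\ge\|X_1\|(R_1^{\rm out}+R_1^{\rm in})\ge3\|X_1\|\epsilon_1.$$
Also $L^z\ge\|W_2\|\epsilon_2$. So (4) implies

$$\bar\beta\|X_1\|\le\tfrac1{12},\qquad\bar\beta\|W_2\|\le\tfrac13.\tag{7}$$

Define the stopping time
$$T:=\inf\{n\ge n_0:\ \|x_n\|>R_1^{\rm out}\ \text{ or }\ \|z_n\|>R_2^{\rm out}\}.$$
For $n_0\le k<T$ we have $\|\theta_k\|\le R^*+R_1^{\rm out}$ and $\|w_k\|=\|z_k+\lambda(\theta_k)\|\le R_2^w$. By A3 and (1), for such $k$,

$$\|M^{(i)}_{k+1}\|\le m_iB,\qquad\|\theta_{k+1}-\theta_k\|\le\alpha_kJ^\theta.\tag{8}$$

We use the Azuma–Hoeffding inequality (Hoeffding, 1963; Azuma, 1967) in the following form. If real martingale differences satisfy $|\xi_k|\le\ell_k$ for constants $\ell_k$, then
$$\Pr\Big\{\Big|\sum\xi_k\Big|\ge u\Big\}\le2\exp\Big(-\frac{u^2}{2\sum\ell_k^2}\Big).$$

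### 4.2 A Bound for One Timescale

**Lemma 5.** *Let $A$ be positive definite, with $\|e^{-tA}\|\le Ke^{-\hat qt}$ for all $t\ge0$, where $\hat q>0$. Let $0<\gamma_k\le\bar\gamma\le1/\|A\|$ be deterministic. Put $\tau_n:=\sum_k\gamma_k$ and $\pi_{k,n}:=\gamma_ke^{-\hat q(\tau_n-\tau_{k+1})}$. Then*

$$\sum_k\pi_{k,n}\le1/\hat q+\bar\gamma.\tag{9}$$

*Suppose that*
$$y_{k+1}=y_k+\gamma_k[-Ay_k+f_k+M_{k+1}],$$
*where the $M_k$ are martingale differences. Suppose also that $\|y_k\|\le R$ and $\|M_{k+1}\|\le\sigma$ for $n_0\le k<T$. Then, for each $u>0$, outside an event of probability at most*

$$2d\sum_{n>n_0}\exp\Big(-\frac{u^2}{2dK^2\sigma^2\sum_k\pi_{k,n}^2}\Big),\tag{10}$$

*every integer $n\in[n_0,T]$ satisfies*

$$\|y_n\|\le\min\{1,Ke^{-\hat q\tau_n}\}\|y_{n_0}\|+u+K\sum_k\pi_{k,n}\Big(\|f_k\|+\frac{\nu-1}2\bar\gamma\|A\|^2R\Big).\tag{11}$$

*Proof.* The inequality $e^{\hat q\gamma_k}\ge1+\hat q\gamma_k$ gives $\gamma_k\le(1/\hat q+\bar\gamma)(1-e^{-\hat q\gamma_k})$. After this substitution the sum in (9) telescopes, which proves (9).

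Positive definiteness makes $\|e^{-tA}y\|$ nonincreasing in $t$, so $\|e^{-tA}\|\le1$. Let $E_k:=e^{-\gamma_kA}$ if $d\ge2$. If $d=1$, let $E_k:=1-\gamma_kA$, which lies in $[0,e^{-\gamma_kA}]$. Put $P_{k,n}:=E_{n-1}\cdots E_k$, with $P_{n,n}=I$. In both cases,
$$\|P_{k,n}\|\le\min\{1,Ke^{-\hat q(\tau_n-\tau_k)}\},\qquad\|I-\gamma_kA-E_k\|\le\frac{\nu-1}2\gamma_k^2\|A\|^2,$$
the second by Taylor's formula.

Write $I-\gamma_kA$ as $E_k$ plus this remainder, and unroll the recursion. For $n\le T$, this gives
$$y_n=P_{n_0,n}y_{n_0}+U_n+\sum_kP_{k+1,n}\big[\gamma_kf_k+(I-\gamma_kA-E_k)y_k\big],$$
where
$$U_n:=\sum_k\gamma_kP_{k+1,n}M_{k+1}\mathbf 1\{k<T\}.$$
Thus (11) holds as long as $\|U_n\|\le u$.

For fixed $n$, each coordinate of $U_n$ is a sum of martingale differences bounded by $K\sigma\pi_{k,n}$. Apply Azuma–Hoeffding at level $u/\sqrt d$, and sum over the coordinates and over $n$. This gives (10). ∎

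### 4.3 Concentration for Two Timescales

Apply Lemma 5 to (2) and to (3), both times with $\bar\gamma=\bar\beta$, at the respective levels
$$u_1:=\frac{\sqrt2\,\epsilon_1}{4\nu},\qquad u_2:=\min\Big\{\frac{2\epsilon_2}3-r,\ \frac{\sqrt2\,\epsilon_1}{8\nu L_c^\theta}\Big\}.$$
Its hypotheses hold by (7) and (8), with $R=R_i^{\rm out}$ and $\sigma=m_iB$. We work outside the two exceptional events and take $n_0\le n\le T$.

**The fast iterate.** In (3), $\|f_k\|\le\bar\eta gJ^\theta$ by (8). By (9), the last term of (11) is at most
$$K_2\Big(\frac1{q_2}+\bar\beta\Big)\Big(\bar\eta gJ^\theta+\frac{\bar\beta}2\|W_2\|^2R_2^{\rm out}\Big)\le\bar\eta L_2^{\rm sd}+\bar\beta L_2^{\rm de}\le r.$$
The first step uses $\bar\eta\le1\le\|W_2\|/q_2$ and $\bar\beta\le1/q_2$, and the second uses (4). Hence

$$\|z_n\|\le\min\{1,K_2e^{-q_2s_n}\}R_2^{\rm in}+r+u_2,\qquad\text{where } r+u_2\le\tfrac23\epsilon_2.\tag{12}$$

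**The slow iterate.** In (2), $f_k=-W_1z_k$. So (12) gives
$$\|f_k\|\le\|W_1\|K_2R_2^{\rm in}e^{-q_2s_k}+\|W_1\|(r+u_2).$$
Since $s_k\ge t_k$, (7) yields
$$q_1(t_n-t_{k+1})+q_2s_k\ge q_{\min}(t_n-\alpha_k)\ge q_{\min}t_n-\tfrac1{12}.$$
The decaying part of $\|f_k\|$ therefore contributes to (11) at most

$$e^{1/12}K_1K_2\|W_1\|R_2^{\rm in}\;t_ne^{-q_{\min}t_n}\le1.1\,L_a^\theta e^{-qt_n},\tag{13}$$

where we used $te^{-at}\le1/(ae)$ with $a=q_{\min}-q$.

By (9) and (7), the weights sum to at most $1.1/q_1$. So $u_1$, the constant part of $\|f_k\|$ and the Taylor remainder together contribute at most
$$u_1+1.1\Big[L_c^\theta(r+u_2)+\frac{\nu-1}2\bar\beta L_1^{\rm de}\Big]\le\Big[\frac{\sqrt2}{4\nu}+\frac{1.1}8\Big(\nu+\frac{\sqrt2}\nu\Big)\Big]\epsilon_1\le0.7\,\epsilon_1.$$
Here we used $\|X_1\|R_1^{\rm out}\le J^\theta$, then $L_c^\theta r\le\epsilon_1/8$ and $\bar\beta L_1^{\rm de}\le\epsilon_1/4$ from (4), and finally $\nu\in\{1,2\}$. Hence

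$$\|x_n\|\le\min\{1,K_1e^{-q_1t_n}\}R_1^{\rm in}+1.1\,L_a^\theta e^{-qt_n}+0.7\,\epsilon_1.\tag{14}$$

**No exit occurs.** If $T$ were finite, then (12), (14) and the restrictions on $\epsilon_1,\epsilon_2$ would give
$$\|z_T\|\le R_2^{\rm in}+\tfrac23\epsilon_2<R_2^{\rm out},\qquad\|x_T\|\le R_1^{\rm in}+3.9\,L_a^\theta<R_1^{\rm out}.$$
This contradicts the definition of $T$. So (12) and (14) hold for all $n\ge n_0$. For $n\ge N_1$, they combine with (5) to give $\|z_n\|\le\epsilon_2$ and $\|x_n\|\le(1.1/4+0.7)\epsilon_1<\epsilon_1$.

**The exceptional probability.** In (10), $K\sigma=L_i^{\rm md}$, and $\sum_k\pi_{k,n}^2$ is at most $a_n$ or $b_n$, respectively. Since $\nu^2d\le d^3$ and $K_i\ge1$,
$$\frac{u_1^2}{2d[L_1^{\rm md}]^2}\ge c_1\epsilon_1^2,\qquad\frac{u_2^2}{2d[L_2^{\rm md}]^2}\ge\min\{c_2\epsilon_2^2,\ c_3\epsilon_1^2\},$$
provided that $2\epsilon_2/3-r\ge\sqrt2\,\epsilon_2/(3\nu)$. This proviso holds when $d\ge2$, because $r\le\epsilon_2/3$. It also holds when $\epsilon_1\le\epsilon_2$, because then $r\le\epsilon_2/8$. In the remaining case, $2\epsilon_2/3-r\ge\epsilon_2/3$ gives the same estimate with $c_2/2$. Adding the two bounds (10) proves (6). ∎

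The last step shows that $K_i^2d^3$ may be replaced by $\nu^2d\le4d$ in all three constants $c_1,c_2,c_3$.

## 5. Discussion

The choice of $E_k$ is what lets a discrete-time argument keep the exact sequences $a_n$ and $b_n$. For $d\ge2$, products of the matrices $I-\gamma_kA$ can decay more slowly than the ODE flow, so estimating them directly would change the rates $q_i$. Products of exponentials equal the flow. Their one-step error is quadratic in the stepsize, and discounting makes the accumulated error linear in the stepsize. No square summability is needed.

DSTM verify A1 and A3 for GTD(0), GTD2 and TDC, so Theorem 3 applies to the sparsely projected versions of these algorithms. Like DSTM, we bound the coupling term in (3) by its norm. The sharper rates of Dalal, Szörényi and Thoppe (2020) for polynomial stepsizes need a finer treatment of the coupling, and we do not recover them.

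## Appendix A. Necessity of the Corrections

Nothing in this appendix is used to prove Theorem 1 or Theorem 3.

### A.1 The Constants in Theorem 1

One example proves both claims of Remark 2. Fix $d$, then a sufficiently large constant $h$, and let $\omega\downarrow0$. Implied constants may depend on $d$ and $h$. Take
$$v_1=v_2=0,\qquad W_2=\Gamma_2=\omega I,\qquad W_1=\omega^2I,\qquad\Gamma_1=(\omega/h^3+\omega^2)I,$$
$$K_1=K_2=1,\qquad q_2=(1-\omega)\omega,\qquad q_1=q_2/h^3,\qquad m_1=0.999\,\omega^2,\qquad m_2=1.421\,\omega^2,$$
$$\epsilon_1=h^2\omega,\qquad\epsilon_2=3\omega,\qquad R_1^{\rm in}=2\epsilon_1,\qquad R_2^{\rm in}=e^{3h^3}\omega,\qquad R_2^{\rm out}=2R_2^{\rm in}.$$
Choose $q=q_1-O(\omega^2)$ so that $L_a^\theta=\epsilon_1$. Table 1 gives
$$B\to1,\qquad L^z\sim(0.999+6/h)\omega,\qquad L_b^\theta=O(\omega^2),\qquad L_c^\theta=O(\omega).$$
So $r=\omega$, and (4) holds for all stepsizes allowed by A2.

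Let $n_0=1$ and $N=1+\lceil3h^3/q_2\rceil$. Set $\beta_k=1$ for $k\le N$ and $\beta_k=(N/k)^{1/3}$ afterwards, and set $\alpha_k=\beta_k^2$. Since $\ln12<3$, (5) gives $N_1=N$.

Start from $\theta_1=0$ and $z_1=R_2^{\rm in}e_1$. Let $M^{(i)}_{k+1}=m_i\xi_ke_1$, where the $\xi_k$ are independent fair signs. The iterates stay on the first coordinate axis, so we treat them as scalars.

**The claimed bounds.** The telescoping in (9) gives $a_n\le1+1/(2q_1)$ and $b_n\le1+1/(2q_2)$. Hence the four exponents
$$c_1\epsilon_1^2/a_n,\qquad c_2\epsilon_1^2/b_n,\qquad c_3\epsilon_1^2/b_n,\qquad c_3\epsilon_2^2/b_n$$
all exceed $1/\omega$. If $d=1$, then also
$$c_2\epsilon_2^2/b_n\ge\big(2/1.421^2-o(1)\big)/\omega>0.9904/\omega.$$
Splitting the defining sums at $k=n/2$ shows that $a_n,b_n\le n^{-1/4}$ for $n\ge\omega^{-20}$, so those indices contribute negligibly.

Thus the printed bound of DSTM asserts a failure probability of at most $e^{-0.99/\omega}$. For $d=1$, so does (6) without the halving of $c_2$.

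**The actual probability.** For $1\le k<N$,
$$
\begin{aligned}
\theta_{k+1}&=(1-\omega/h^3)\theta_k-\omega^2z_k+m_1\xi_k,\\
z_{k+1}&=(1-\omega)z_k+2.42\,\omega^2\xi_k-(\omega/h^3)\theta_k-\omega^2z_k.
\end{aligned}
$$
This linear system has matrix $I+O(\omega)$ and runs for $O(1/\omega)$ steps. So $\theta_k,z_k=O(\omega)$ throughout, and $z_N$ is affine in the signs with coefficients $O(\omega^2)$.

Let $Q$ be the law under which $\xi_1,\dots,\xi_{N-1}$ are independent with means $\tanh(4e^{-\omega(N-k)})$. Then $\operatorname{Var}_Q(z_N/\omega)=O(\omega)$. The first recursion gives $|\mathbb E_Q\theta_k|\le4\omega$, and the second then gives
$$\liminf_{\omega\to0}\frac{\mathbb E_Qz_N}\omega\ge1+2.42\int_0^{3h^3}e^{-u}\tanh(4e^{-u})\,du-\frac4{h^3}.$$
As $h\to\infty$, the integral tends to $\frac14\ln\cosh4>0.8267$. The right side therefore exceeds $3$ for large $h$. By Chebyshev's inequality, the event $F:=\{z_N>\epsilon_2\}$ has $Q(F)\to1$.

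A sign with mean $\tanh v$ has relative entropy $\int_0^vx\operatorname{sech}^2x\,dx$ with respect to a fair sign. Comparing a sum with an integral gives $\mathrm{KL}(Q\,\|\Pr)\le H/\omega$, where
$$H:=\int_0^4x\operatorname{sech}^2x\,\ln\frac4x\,dx\le(\ln2)\Big(\frac72\ln2-1\Big)+\frac54e^{-8}<0.9889.$$
The first term is the value of the integral over $(0,\infty)$. It is obtained from the identity
$$\int_0^\infty x^s\operatorname{sech}^2x\,dx=2^{1-s}\,\Gamma(s+1)\sum_{j\ge1}(-1)^{j-1}j^{-s},$$
whose value and derivative at $s=1$ are $\ln2$ and $(\ln2)(1-\frac32\ln2)$. The second term bounds the correction from $(4,\infty)$, using $\operatorname{sech}^2x\le4e^{-2x}$ and $\ln(x/4)\le(x-4)/4$.

Finally, the data processing inequality gives $Q(F)\ln(1/\Pr(F))\le\mathrm{KL}(Q\,\|\Pr)+\ln2$. Hence $\Pr(F)\ge e^{-0.989/\omega}$ for small $\omega$, which contradicts both claimed bounds. ∎

### A.2 The Range of δ in Theorem 3

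Take $d=1$, $v_1=v_2=\Gamma_2=0$, $\Gamma_1=W_1=W_2=1$ and $w_0'=0$, so that $z_n'=w_n'$. Let the slow noise be zero and the fast noise be $3(1+|w_k'|)\xi_k$, with independent fair signs $\xi_k$.

With probability $2^{-n}$, the first $n$ signs are all positive. On that event $w_k'\ge0$, and $1+w'_{k+1}\ge(1+2\beta_k)(1+w'_k)$ between projections. For $n=2^j-1$, this gives $1+z_n'\ge\exp(cn^{1-\beta})$ for some $c>0$. But for $\delta=2^{-n-1}$, the unrestricted statement would bound $|z_n'|$ by $O(\sqrt n)$ with probability $1-\delta$. ∎

## Appendix B. Proof of Theorem 3

**Statement 1.** Take $n_0=m$ and $\epsilon_1=\epsilon_2=\epsilon$. The first two entries of $N_0'$ give (4). The last two give (5) at $n=2m$, because $\sum_{k=m}^{2m-1}(k+1)^{-p}\ge m^{1-p}/2$ for $p\in(0,1)$. The projection at time $m$ ensures the initial condition of Theorem 1.

Let $T'\ge2m$ be the first index after $m$ at which a projection moves an iterate. Run (1) from $(\theta_m',w_m')$, multiplying the noise of the projected process at step $k$ by $\mathbf 1\{k<T'\}$. This process satisfies A3 and agrees with the projected one before $T'$. At $T'$, it equals the point about to be projected.

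On the event of Theorem 1, the hypotheses give $\|\theta_n\|\le R_1^{\rm in}/2$ and $\|w_n\|\le R_2^{\rm in}/2$ for all $n\ge2m$. So $T'=\infty$ on that event, and the two processes coincide.

It remains to sum the series in (6). Let $(p,\hat q)$ be $(\alpha,q_1)$ or $(\beta,q_2)$. Then $a_n$ or $b_n$, respectively, is the sum of the squares of the weights
$$\pi_{k,n}=n^{-p}\,\varphi(n)/\varphi(k+1),\qquad0\le k<n.$$
We have $\varphi(j+1)\ge\varphi(j)$ exactly when $(j+1)^p\ln(1+1/j)\ge\hat q/p$. The left side decreases in $j$, so $\varphi$ is unimodal. Since $\varphi(1)=1$, it follows that $\varphi(n)/\varphi(k+1)\le K_g$. Together with the telescoping in (9), this yields
$$\sum_{k=0}^{n-1}\pi_{k,n}^2\le K_gn^{-p}(1/\hat q+1)\le K_ge^{\hat q}n^{-p}/\hat q.$$
Each series in (6) is therefore at most
$$\sum_{n\ge m}e^{-Dn^p}\le\frac1p\int_{m^p-1}^\infty y^{(1-p)/p}e^{-Dy}\,dy\le S_m(c,p,\hat q),$$
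with $c=c_1$ or $c=\min\{c_2,c_3\}$. The last step bounds $y^{(1-p)/p}e^{-\kappa Dy}$ by its maximum.

**Statement 2.** Let $m$ be the power of $2$ in $(n/4,n/2]$, and take $C\ge1$ large. Since $\epsilon\ge Cn^{-\min\{\beta,\alpha-\beta\}}$, the first two entries of $N_0'(\epsilon)$ are at most $n/4$. The last two grow at most polylogarithmically in $n$. As $\epsilon<\epsilon_0$ forces $n>C/\epsilon_0$, they too are at most $n/4$. So Statement 1 applies.

For $p\in\{\alpha,\beta\}$, we have $\epsilon^{-2/p}\le n$ and $\epsilon^2m^p\ge\frac14C^2\ln(n/\delta)$. The failure probability is thus at most $C'n(\delta/n)^{c'C^2}$, where $C',c'>0$ do not depend on $n$, $\delta$ or $C$. For $C$ large enough, this is at most $\delta$. ∎
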